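# Convergence Time of Strongly Convex Federated Learning from Gradient-Norm Reports Alone

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper studies how much a base station (BS) can learn from the gradient norms that federated learning (FL) users report for scheduling. A network is considered in which no resource blocks are available for model uploads. In each round, the BS broadcasts a model of its choice, and each user returns only the norm of its full local gradient. The losses have $W$ parameters and are twice continuously differentiable, smooth, and strongly convex, with condition number $\kappa$. A randomized scheme is given that recovers a user's gradient at any prescribed model, with relative root-mean-square error $\delta$, in
$$\min\{W/\delta^2,\ (W/\delta)^{4/3}\}$$
rounds, times a polynomial in $\kappa$ and $\log(1/\delta)$. For all $W\ge2$, $\kappa\ge2$, and $\delta$ below an absolute constant, no scheme can improve on this expression by more than a factor $O(\log^4(1/\delta))$ in the worst case. The scheme lets $U$ users reach normalized excess training loss $\epsilon$, without any upload, in $U\min\{W/\epsilon,\ W^{4/3}/\epsilon^{2/3}\}$ rounds, times a polynomial in $\kappa$ and $\log(1/\epsilon)$. This dependence on $W$ and $\epsilon$ is optimal up to logarithms already for two users. The dependence on $\kappa$ and $U$ is not claimed to be optimal. Without strong convexity, recovering a gradient can take exponentially many rounds in $W$.

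*Index Terms*—Federated learning; convergence time; gradient-norm feedback; local model prediction; eikonal equation.

## I. Introduction

In wireless federated learning (FL), a base station (BS) has too few resource blocks (RBs) to collect every local model at every step. A common remedy is to ask each user for one number, the norm of its local gradient, and to schedule users accordingly. Such a report is cheap, and it appears to say nothing about the direction of the update. It is therefore natural to believe that a user must eventually receive an RB in order to contribute to training, and that a user who never receives one keeps its update private. This paper shows that both beliefs fail for smooth, strongly convex losses when the BS may choose what it broadcasts.

The authors in [1] minimized FL convergence time by selecting users with probabilities proportional to their reported norms. They also proposed to *predict* the local models of unscheduled users, using neural networks trained on earlier uploads and fed by one permanently connected user. The works in [2]–[4] developed other selection rules based on update norms. The works in [5] and [6] showed that gradient vectors can expose training data. However, these works use the norms only for selection, or assume access to vectors. They do not determine how well an unscheduled user's model can be predicted from the reports themselves.

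The closest results come from variational analysis. The authors in [7] proved that a $C^2$ convex function that is bounded below is determined, up to a constant, by the norm of its gradient. The work in [8] removed the smoothness assumption, and [9] proved stability under uniform perturbations of the norm. These theorems use the norm on a continuum of points and give no query bound. Recovering a function from its gradient norm means solving an eikonal equation. Grid methods such as [10] have a cost exponential in the dimension, and the grid-free approach in [11] does not provide a query bound for the present class. Other methods with scalar feedback rely on loss values [12] or comparisons of losses [13], which the reports do not supply.

The main contribution of this paper is to determine the number of reports needed to predict a local model, up to factors polynomial in the condition number and in the logarithm of the accuracy. To our knowledge, no bound polynomial in both the dimension and the inverse accuracy was previously known for general smooth, strongly convex losses. The specific contributions are as follows.

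- We give a prediction scheme that needs no uploads, no permanently connected user, and no similarity between users. It minimizes a nonconvex functional of a path of broadcast models. It tolerates quantized reports.
- We use the scheme to train the global model with no RBs and no error floor, and we bound the convergence time.
- We prove a converse that matches in both dimension and accuracy, up to logarithms, for condition numbers at least two. It covers all adaptive randomized schemes, even with exact reports.
- We show that prediction can take exponentially many rounds if strong convexity is dropped.

Several ingredients are borrowed. The path functional is the classical action of a gradient flow [7], [14], and the decoupling in Lemma 2 is a quantitative form of [7, Prop. 2.9(iv)]. The two-point Gaussian estimator follows [12], [15]. Sampling a gradient at a random point of the update segment comes from [17], [18], and [19] used it to obtain linear dimension dependence. The exponent $4/3$ is tied to Bakhvalov's $n^{-3/2}$ rate for randomized integration of Lipschitz functions, whose lower bound also uses independent bumps [16].

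Section II gives the model and the two problems. Section III presents the scheme, Section IV presents the converse results, and Section V concludes.

## II. System Model and Problem Formulation

Consider one BS and $U$ users. We write $|\cdot|$ for the Euclidean norm of a vector and the operator norm of a matrix. The letters $C$ and $c$ denote positive absolute constants that may change between occurrences. Table I lists the main symbols.

**Table I: List of notations**

| Notation | Description | Notation | Description |
|---|---|---|---|
| $W$ | Number of model parameters | $K_i$ | Number of samples of user $i$ |
| $g$ | Global FL model | $w_i(g)$ | Local FL model of user $i$ |
| $F_i,\ F$ | Local and global losses | $\kappa=L/\vartheta$ | Condition number |
| $S$ | Known gradient-norm bound | $\delta,\ \epsilon$ | Prediction and training accuracy |

### A. Training Procedure of Federated Learning

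With $K=\sum_iK_i$, the goal is to minimize $F=\sum_i(K_i/K)F_i$ over $\mathbb R^W$. As in [1], the local model is one full gradient step:
$$w_i(g)=g-\lambda\nabla F_i(g),\qquad \lambda=1/L. \tag{1}$$
Each $F_i$ is twice continuously differentiable and satisfies
$$\vartheta I\preceq\nabla^2F_i\preceq LI, \tag{2}$$
where $0<\vartheta\le L$ are known to the BS. No relation between different users' losses is assumed.

### B. Transmission Model

In one *round*, the BS broadcasts a vector $x\in\mathbb R^W$, and each user returns the *report* $|\nabla F_i(x)|$. Up to the known factor $\lambda K_i$, this is the scalar used for user selection in [1]. Users transmit nothing else.

For fixed channels and message formats, all rounds have the same duration. We therefore measure convergence time in rounds. A *scheme* is any measurable, adaptive, possibly randomized rule for choosing the broadcasts and the output, with a fixed bound on its number of rounds.

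### C. Problem Formulation

In the *prediction problem*, the BS is given a user $i$, a model $g$, and a positive number $S\ge|\nabla F_i(g)|$. It must output $\hat w_i$ such that
$$\mathbb E|\hat w_i-w_i(g)|^2\le(\delta\lambda S)^2. \tag{3}$$
One report provides a suitable $S$, so $\delta$ is a relative error for the gradient.

In the *training problem*, the BS is given $g_0$ and a positive number $S\ge\max_i|\nabla F_i(g_0)|$. It must output $\hat g$ such that
$$\mathbb E F(\hat g)-\min F\le\epsilon S^2/L. \tag{4}$$

In both problems, we seek the least number of rounds that suffices for all losses satisfying (2) and the bound $S$. The answers are expressed through
$$\mathcal N(W,\delta)=\min\left\{\frac W{\delta^2},\ \Big(\frac W\delta\Big)^{4/3}\right\}. \tag{5}$$

## III. Minimization of Convergence Time without Model Uploads

### A. Action of a Path of Broadcast Models

Fix $i$ and $g$, and put $f(x)=(L/S^2)F_i(g+Sx/L)$. Write
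$$G=\nabla f,\qquad H=\nabla^2f,\qquad V=|G|^2/2.$$
Then $|G(0)|\le1$ and $I/\kappa\preceq H\preceq I$. A report at $g+Sx/L$, divided by $S$, equals $|G(x)|$. The task is to estimate $G(0)$.

Let $\|\cdot\|$ be the norm of $L^2([0,T];\mathbb R^W)$. For a path $\gamma$ with velocity $v$, expanding the square gives
$$\int_0^T\Big(\tfrac12|v|^2+V(\gamma)\Big)dt=\tfrac12\|v+G(\gamma)\|^2+f(\gamma(0))-f(\gamma(T)). \tag{6}$$
The left side depends only on the path and the reports. The first term on the right measures the error of $-v$ as a prediction of the gradient. Thus the BS can try to reduce a prediction error that it cannot observe directly.

There are three difficulties. The function $V$ need not be convex, its gradient $HG$ need not be Lipschitz, and $f(\gamma(T))$ is unknown. We will show that one can nevertheless minimize the smoothed action
$$J(v)=\mathbb E_u\int_0^T\Big(\tfrac12|v|^2+V(\gamma+ru)\Big)dt,\qquad \gamma(t)=\int_0^tv, \tag{7}$$
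where $u$ is a standard Gaussian vector in $\mathbb R^W$.

Let $\Lambda=\kappa\ln(4\kappa/\delta)$. The parameters are
$$\begin{gathered}
T=C_5\Lambda,\qquad \eta=\frac{\delta}{C_4T^4},\qquad r=\frac{\eta}{\sqrt W},\qquad h_0=\max\{\eta^2,\eta^{4/3}W^{-1/3}\},\\
n=\lceil T/h_0\rceil,\qquad h=T/n,\qquad \alpha=c_1T^{-3},\qquad m=\lceil C_2WT^5\rceil,\qquad \beta=\alpha/m^2 .
\end{gathered} \tag{8}$$
The absolute constant $c_1$ is small, and $C_2,\dots,C_5$ are large. They are chosen in this order.

### B. Report-Based Gradient Estimation

Let $t_k=kh$, and let $v$ be constant on each cell $[t_k,t_{k+1})$, $0\le k<n$. The BS independently draws one Gaussian vector $u$ and a uniform point $\tau_j$ in each cell. It then uses $2n$ rounds to obtain the normalized reports $s_j^\pm$ at $\gamma(\tau_j)\pm ru$. For $\zeta\in\mathbb R^W$, define
$$X_k(\zeta)=u\left(\langle u,\zeta\rangle+\frac h{4r}\sum_{j=k}^{n-1}\big[(s_j^+)^2-(s_j^-)^2\big]\right). \tag{9}$$
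The estimate $\hat a(v)$ of $\nabla J(v)$ is the step function that equals $X_k(v(t_k))$ on cell $k$. Every evaluation of $\hat a$ uses fresh randomness.

### C. Prediction of the Local FL Models

Algorithm 1 first improves the path by restarted momentum steps. It then extracts the gradient at the starting point.

**Algorithm 1: Prediction from norm reports**

1. Set $v=0$.
2. Repeat the following *epoch* $\lceil C_3T^6\rceil$ times. Set $\pi=0$. Then, $m$ times, draw $\xi$ uniformly from $[0,1]$ and update
$$(v,\pi)\leftarrow\big(v-\beta\pi,\ \pi+\hat a(v-\xi\beta\pi)\big).$$
3. Keep the final $v$ and set $\hat G=0$. Repeat $\lceil T\rceil$ times: add to $\hat G$ the average of $m$ fresh copies of $X_0(-\hat G)$.
4. Output $\hat w_i=g-\lambda S\hat G$.

### D. Convergence, Implementation, and Complexity Analysis

*1) Convergence Analysis:* The accuracy of Algorithm 1 is given by the following theorem.

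**Theorem 1.** *Let $F_i$ satisfy (2), let $|\nabla F_i(g)|\le S$, and let $0<\delta\le1$. Algorithm 1 achieves (3) within*
$$C\Lambda^{20}\,\mathcal N(W,\delta)$$
*rounds. This remains true if each report has an arbitrary error of size at most $c\delta^2S/(W\Lambda^{10})$.*

*Proof:* The proof is given in Appendix A. ∎

For fixed $\kappa$ and $\delta$, Theorem 1 uses $O(W)$ reports, the same order as the number of entries in one upload. It also shows that a BS that controls the broadcasts can learn a user's gradient without ever scheduling that user. The next result applies the predictions to training.

**Corollary 1.** *Let all losses satisfy (2), and let $0<\epsilon\le1$. Without any model upload, the BS can achieve (4) within*
$$C\,U\,[\kappa\ln(4\kappa/\epsilon)]^{25}\min\left\{\frac W\epsilon,\ \frac{W^{4/3}}{\epsilon^{2/3}}\right\}$$
*rounds.*

*Proof:* The ball $\mathcal B$ of radius $S/\vartheta$ about $g_0$ contains the minimizer $g^*$. On this ball, $|\nabla F_i|\le2\kappa S$. At iteration $\mu$, run Algorithm 1 at $g_\mu$ for each user in turn, with bound $2\kappa S$ and accuracy $\delta=\sqrt\epsilon/(4\kappa^2)$. Let $g_{\mu+1}$ be the projection of $\sum_i(K_i/K)\hat w_i$ onto $\mathcal B$.

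The exact gradient step is a $(1-1/\kappa)$-contraction. Hence $e_\mu=(\mathbb E|g_\mu-g^*|^2)^{1/2}$ satisfies
$$e_{\mu+1}\le(1-1/\kappa)e_\mu+2\kappa\delta S/L,\qquad e_0\le\kappa S/L.$$
After $\lceil\kappa\ln(2\kappa/\sqrt\epsilon)\rceil$ iterations, $e_\mu\le\sqrt\epsilon S/L$, and smoothness gives (4). The round count follows from Theorem 1 and $\mathcal N(W,\delta)\le16\kappa^4\mathcal N(W,\sqrt\epsilon)$. ∎

*2) Implementation Analysis:* The users compute and report the same quantity as in [1]. Only the broadcasts change, so the results concern an active BS and not a passive observer of ordinary training. In units of $S$, each report needs $O(\log(2W\kappa/\delta))$ fractional bits. Norms of minibatch gradients are covered only if they meet the error tolerance in Theorem 1.

*3) Complexity Analysis:* All sums in (9) are obtained in one backward pass. The BS therefore performs $O(W)$ arithmetic operations per round on average. The exponents 20 and 25 have not been optimized. The scheme establishes what the reports reveal and is not proposed as a practical replacement for uploads.

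## IV. Converse Results and Analysis

We next show that both branches of (5) are necessary.

**Theorem 2.** *There are absolute constants $c,c'>0$ for which the following holds. Let $W\ge2$ and $\kappa\ge2$, and let the reports be exact.*

*a) If $0<\delta\le c'$, every scheme that solves the prediction problem for all losses satisfying (2) uses at least*
$$c\,\mathcal N(W,\delta)/\ln^4(1/\delta)$$
*rounds. This holds even if the BS knows the losses of all other users.*

*b) If $0<\epsilon\le c'$, $U$ is even, and all $K_i$ are equal, every scheme that solves the training problem for all such losses uses at least*
$$c\,\mathcal N(W,\sqrt\epsilon)/\ln^4(1/\epsilon)$$
*rounds.*

*Proof:* The proof is given in Appendix B. ∎

For fixed $\kappa\ge2$, Theorems 1 and 2 determine the prediction time up to powers of $\ln(1/\delta)$, uniformly in $W\ge2$. The two regimes meet at $\delta=W^{-1/2}$, where $\mathcal N=W^2$. The converse places no limit on computation, so it also applies to neural predictors that see the other users' models.

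Theorem 2 also separates norm reports from loss reports. Finite differences of $W+1$ exact loss values give the gradient to any accuracy, whereas the number of norm reports must grow polynomially in $1/\delta$.

For merely convex losses with a minimizer, the norms still determine the gradient [7]. The following result shows that they need not do so efficiently.

**Proposition 1.** *Let $W\ge2$ and $L=S=1$, and allow $\vartheta=0$ in (2). For every scheme with at most $4^{W-2}$ rounds, there is such a loss, with a unique minimizer, for which the error in $\nabla F_i(0)$ exceeds $1/2$ with probability at least $5/8$.*

*Proof:* Let $\phi'(s)=\sin(\min\{s,\pi/2\})$ for $s\ge0$. Put $F_i(x)=\phi(|x-z|)$, where $z$ is uniform on the sphere of radius 8. This loss is $C^2$, its Hessian lies between $0$ and $I$, and $\nabla F_i(0)=-z/8$. The report equals 1 unless $|x-z|\le2$.

Fix the scheme's randomness, and consider its run when all reports equal 1. A spherical cap of angular radius $\theta\le\pi/2$ has measure at most $\frac12\sin^{W-1}\theta$. Thus some broadcast of this run is within distance 2 of $z$ with probability at most $4^{W-2}\cdot\frac12 4^{1-W}=1/8$. Its output is within $1/2$ of $-z/8$ with probability at most $1/4$. Averaging over the scheme's randomness and then fixing $z$ proves the claim. ∎

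## V. Conclusion

We have shown that, for smooth and strongly convex losses, scheduling reports let an active BS predict local models and train the global model without uploads. For fixed $\kappa\ge2$, the worst-case prediction time is $\min\{W/\delta^2,(W/\delta)^{4/3}\}$, up to logarithms of the accuracy. The corresponding training bound is tight in dimension and accuracy, up to logarithms, already for two users. The optimal dependence on $\kappa$ and $U$, and the effect of minibatch noise, remain open.

## Appendix

### A. Proof of Theorem 1

Until the final count of rounds, $C$ and $c$ do not depend on $c_1,C_2,\dots,C_5$. When $C_5$ is large in terms of $C_4$, (8) gives
$$\kappa\le T,\qquad 2\kappa e^{-T/(2\kappa)}\le\eta^2,\qquad h\le\eta\le1. \tag{10}$$
The tolerance in the theorem is chosen so that the normalized report errors are at most $\theta=\eta^2/(WT^{3/2})$.

Let $\varphi=f-\min f$, so that $|G|^2\le2\varphi\le\kappa|G|^2$. For a velocity $v$, let $G^u(t)$ and $H^u(t)$ denote $G$ and $H$ at $\gamma(t)+ru$. Define
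$$\rho^u=v+G^u,\qquad \varrho(v)=(\mathbb E\|\rho^u\|^2)^{1/2},\qquad \Delta(v)=\varrho(v)+\eta,$$
$$p^u(t)=\int_t^TH^uG^u,\qquad p=\mathbb Ep^u,\qquad \mathcal E(v)=J(v)-\mathbb E\varphi(ru)+2\eta^2 .$$
Differentiating (7) gives $\nabla J(v)=v+p$. The map $v\mapsto\gamma$ has norm at most $T$ on $L^2$, so $\varrho$ is $2T$-Lipschitz.

**Lemma 1.** *For every $v$ and $t$,*
$$\Delta^2/12\le\mathcal E\le2\Delta^2, \tag{11}$$
$$\sup_s|G^0(s)|^2+\mathbb E\|G^u\|^2+\|v\|^2\le C(T+\varrho^2), \tag{12}$$
$$\mathbb E|p^u(t)-G^u(t)|^2\le CT\Delta^2,\qquad \|\nabla J\|\le CT\Delta. \tag{13}$$

*Proof:* We have $\mathbb E\varphi(ru)\le\frac\kappa2\mathbb E(1+r|u|)^2\le2\kappa$. Moreover,
$$\frac d{dt}\varphi(\gamma+ru)=\langle G^u,\rho^u\rangle-|G^u|^2\le\tfrac13|\rho^u|^2-\tfrac14|G^u|^2. \tag{14}$$
Since $|G|^2\ge2\varphi/\kappa$, Gronwall's inequality and (10) give
$$\mathbb E\varphi(\gamma(T)+ru)\le\eta^2+\varrho^2/3. \tag{15}$$
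By (6), $\mathcal E=\varrho^2/2-\mathbb E\varphi(\gamma(T)+ru)+2\eta^2$. This proves (11).

Integrating (14) also gives
$$\sup_s|G^u(s)|^2+\|G^u\|^2\le C\big(\varphi(ru)+\|\rho^u\|^2\big).$$
Now (12) follows from $|G^0-G^u|\le r|u|$ and $v=\rho^u-G^u$.

Finally, $\dot G^u=H^uv$ implies
$$p^u(t)-G^u(t)=\int_t^TH^u\rho^u-G^u(T).$$
Cauchy–Schwarz and (15) give the first part of (13). The second follows from $\nabla J=\mathbb E\rho^u+\mathbb E(p^u-G^u)$. ∎

The next lemma takes the place of convexity. It shows that even an average of nearby gradients cannot be small unless the prediction error is small.

**Lemma 2.** *Let $v$ be fixed, and let $v'$ be random with $\mathbb E\|v'-v\|\le D$. Then*
$$\varrho(v)\le CT\|\mathbb E\nabla J(v')\|+CT^2D+CT^{3/2}\eta .$$

*Proof:* Let $u$ be independent of $v'$. Write $G',H',p'$ for $G^u,H^u,p^u$ along the path of $v'$, and use bars for expectations over $(v',u)$. Then $a:=\mathbb E\nabla J(v')=\bar v+\bar p$. Also,
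$$\dot{\bar G}=\bar H\bar v+e_1,\qquad \dot{\bar p}=-\bar H\bar G-e_2,$$
where $e_1=\mathbb E[H'(v'-\bar v)]$ and $e_2=\mathbb E[H'(G'-\bar G)]$.

Let $G^0$ refer to the path of $v$. Since $\mathbb E\|G'-G^0\|\le TD+\sqrt T\eta$, we have $\|e_1\|\le2D$ and $\|e_2\|\le2TD+2\sqrt T\eta$. Hence the functions $y_\pm=\bar G\pm\bar p$ satisfy
$$\dot y_\pm=\mp\bar Hy_\pm+k_\pm,\qquad \|k_\pm\|\le A:=\|a\|+4TD+2\sqrt T\eta .$$
Their boundary values obey $y_+(T)=y_-(T)=:y_T$ and $|y_+(0)+y_-(0)|\le4$.

Because $\bar H\succeq I/\kappa$, the equation for $y_+$ contracts forward in time, and that for $y_-$ contracts backward. Therefore,
$$|y_T|\le e^{-T/\kappa}|y_+(0)|+\sqrt\kappa A,\qquad |y_-(0)|\le e^{-T/\kappa}|y_T|+\sqrt\kappa A,$$
$$\|y_-\|\le\sqrt\kappa|y_T|+\kappa A.$$
By (10), $e^{-T/\kappa}\le\eta/4$. Thus $|y_T|\le C\sqrt\kappa A$ and $\|y_-\|\le CTA$. Since $\bar v+\bar G=a+y_-$,
$$\varrho(v)\le\|a+y_-\|+2TD+2\sqrt T\eta\le CTA. \qquad∎$$

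**Lemma 3.** *For a fixed step function $v$ and a fixed vector $\zeta$,*
$$|\mathbb EX_k(\zeta)-\zeta-p(t_k)|\le C\eta(1+\varrho),\qquad
\mathbb E|X_k(\zeta)|^2\le CW\big(\mathbb E|\zeta+G^u(t_k)|^2+T^2\Delta^2\big). \tag{16}$$
*Consequently,*
$$\|\mathbb E\hat a(v)-\nabla J(v)\|\le C\sqrt T\eta(1+\varrho),\qquad \mathbb E\|\hat a(v)\|^2\le CWT^3\Delta^2. \tag{17}$$

*Proof:* Let $\Phi$ be an odd $C^1$ function with polynomially bounded gradient. The Gaussian Poincaré inequality gives $\mathbb E\Phi^2\le\mathbb E|\nabla\Phi|^2$. Gaussian integration by parts gives
$$\mathbb Eu_j^2\Phi^2=\mathbb E\Phi^2+2\mathbb Eu_j\Phi\,\partial_j\Phi\le\mathbb E\Phi^2+\tfrac12\mathbb Eu_j^2\Phi^2+2\mathbb E(\partial_j\Phi)^2.$$
Summing over $j$, we obtain
$$\mathbb E|u|^2\Phi^2\le6W\,\mathbb E|\nabla\Phi|^2. \tag{18}$$

Put $d(t,u)=[V(\gamma(t)+ru)-V(\gamma(t)-ru)]/(2r)$ and $M_u=\sup_s|G^0(s)|+r|u|$. Decompose $X_k(\zeta)=u(\Phi+Q+Q')$, where
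$$\Phi(u)=\langle u,\zeta\rangle+\int_{t_k}^Td(t,u)\,dt,\qquad Q=h\sum_{j\ge k}d(\tau_j,u)-\int_{t_k}^Td(t,u)\,dt,$$
and $Q'$ is caused by report errors.

*Main term.* The function $\Phi$ is odd, and $\nabla\Phi=\zeta+\frac12(p^u+p^{-u})(t_k)$. Thus $\mathbb Eu\Phi=\mathbb E\nabla\Phi=\zeta+p(t_k)$. Its contribution to the second moment in (16) is bounded by (18) and (13).

*Sampling error.* Given $u$, the variable $Q$ is a sum of independent centered terms, so it adds no bias. Bound each variance by the second moment, and apply (18) to $d(t,\cdot)$. By (12),
$$\mathbb E|u|^2Q^2\le h\int_0^T\mathbb E|u|^2d(t,u)^2dt\le CWh(T+\varrho^2).$$
This is at most $CWT\Delta^2$ if $h\le\eta^2$ or $\varrho>1$.

Otherwise, $\varrho\le1$ and $h^3\le\eta^4/W=\eta^2r^2$. On cell $j$, the function $d(\cdot,u)$ oscillates by at most $hM_u|v(t_j)|/r$. Hence, again by (12),
$$\mathbb E|u|^2Q^2\le\frac{h^3}{r^2}\|v\|^2\,\mathbb E|u|^2M_u^2\le CWT^2\eta^2 .$$

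*Report errors.* Always, $|Q'|\le T\theta(M_u+1)/r$. Thus
$$(\mathbb E|u|^2Q'^2)^{1/2}\le C\,\frac{TW\theta}{\eta}(\sqrt T+\varrho)\le C\eta(1+\varrho)\le C\Delta .$$
This proves (16).

For (17), replacing $p(t_k)$ by $p(t)$ on each cell costs at most $h\|\dot p\|\le Ch(\sqrt T+\varrho)$ in $L^2$. Also,
$$\sum_kh\,\mathbb E|v(t_k)+G^u(t_k)|^2\le2\varrho^2+2h^2\|v\|^2\le CT\Delta^2.$$
Summing (16) over the cells completes the proof. ∎

**Lemma 4.** *An epoch started at $v$ ends at a velocity $v^+$ with*
$$\mathbb E\,\mathcal E(v^+)\le(1-c\alpha T^{-2})\,\mathcal E(v)+C\alpha T^5\eta^2 .$$

*Proof:* Write $\Delta=\Delta(v)$. Let $(v_j,\pi_j)$, $0\le j\le m$, be the iterates of the epoch. Put $z_j=v_j-\xi_j\beta\pi_j$ and $\hat a_j=\hat a(z_j)$. Let $b_j$ be the conditional bias of $\hat a_j$ as an estimate of $\nabla J(z_j)$, given the past and $z_j$. Denote root-mean-square norms by $\|\cdot\|_*$.

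We first show by induction that, for an absolute constant $C'$,
$$\|\pi_j\|_*\le C'mT\Delta. \tag{19}$$
Suppose this holds up to index $j<m$. For $l\le j$, we then have $\|z_l-v\|_*\le C'\alpha T\Delta$. If $c_1$ is small in terms of $C'$, the Lipschitz bound on $\varrho$ gives $\|\Delta(z_l)\|_*\le2\Delta$.

Split $\pi_{j+1}=\sum_{l\le j}\hat a_l$ into conditional means and martingale differences. By (13) and (17),
$$\|\pi_{j+1}\|_*\le CmT\Delta+C\sqrt{mWT^3}\,\Delta\le CmT\Delta.$$
The last constant does not depend on $C'$, which closes the induction. In particular, $\|b_j\|_*\le B:=C\sqrt T\eta(1+\Delta)$.

Since $\xi_j$ is uniform,
$$\beta\,\mathbb E_{\xi_j}\langle\nabla J(z_j),\pi_j\rangle=J(v_j)-J(v_{j+1}).$$
Expanding $\|\pi_{j+1}\|^2$ and summing over $j$ gives the exact identity
$$\mathbb EJ(v_m)-J(v)=-\frac\beta2\mathbb E\|\pi_m\|^2+\beta\sum_{j<m}\mathbb E\langle b_j,\pi_j\rangle+\frac\beta2\sum_{j<m}\mathbb E\|\hat a_j\|^2 .$$
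With $\bar a=\mathbb E\pi_m/m$, it follows that
$$\mathbb E\,\mathcal E(v_m)-\mathcal E(v)\le\alpha\Big(-\tfrac12\|\bar a\|^2+CBT\Delta+\frac{CWT^3\Delta^2}{m}\Big). \tag{20}$$

Apply Lemma 2 to $v'=z_j$, with $j$ uniform in $\{0,\dots,m-1\}$. This gives
$$\Delta\le CT(\|\bar a\|+B)+C\alpha T^3\Delta+CT^{3/2}\eta.$$
For small $c_1$ and large $C_4$, the multiples of $\Delta$ on the right can be absorbed. Hence
$$\|\bar a\|^2\ge c\Delta^2/T^2-CT\eta^2.$$

The last term in the parentheses of (20) is at most $(C/C_2)\Delta^2/T^2$. The middle term is at most $CT^{3/2}\eta\Delta+(C/C_4)\Delta^2/T^2$. By Young's inequality, $CT^{3/2}\eta\Delta$ is at most a small multiple of $\Delta^2/T^2$ plus $CT^5\eta^2$. Thus the right side of (20) is at most $-c\alpha\Delta^2/T^2+C\alpha T^5\eta^2$. Now use (11). ∎

We now complete the proof of Theorem 1. Initially, $\mathcal E(0)\le CT$. Also, $e^{-T}\le\eta^2$ by (10). For large $C_3$, Lemma 4 and (11) show that the velocity produced in step 2 satisfies
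$$\mathbb E\Delta^2\le CT^7\eta^2.$$

Condition on this velocity. By (13), $|p(0)-G(0)|\le C\sqrt T\Delta$, where $G(0)=\nabla f(0)$. In step 3, split each average into conditional means and martingale differences. By (16), the successive estimates satisfy
$$\mathbb E|\hat G_{l+1}-G(0)|^2\le CT\Delta^2+\frac{CW}m\,\mathbb E|\hat G_l-G(0)|^2 .$$
For large $C_2$, we have $CW/m\le1/e$. After $\lceil T\rceil$ updates, removing the conditioning gives
$$\mathbb E|\hat G-G(0)|^2\le CT^8\eta^2\le\delta^2$$
for large $C_4$. This is (3).

The number of rounds is at most
$$CnmT^6\le CT^{12}W/h_0=CT^{12}\mathcal N(W,\eta)\le C\Lambda^{20}\mathcal N(W,\delta). \qquad∎$$

### B. Proof of Theorem 2

Symbols introduced in this appendix are local to it. Write $x=(t,y)\in\mathbb R\times\mathbb R^d$, where $d=W-1$. After translating and rescaling, we may take $L=4/3$, $S=3$, and $g=g_0=x_0:=(2,0)$. Then $\vartheta\le2/3$.

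Consider a scheme with $n$ rounds, and put
$$N=\max\{3,\lceil2n/d\rceil\},\qquad \ell=\ln N,\qquad d_0=\min\{N,d\},\qquad \omega=d_0^{1/4}N^{-3/4}.$$
Note that $\omega^2N\le1$. We construct a loss from $N$ random vectors. Its gradient at $x_0$ nearly reveals their sum, while each report reveals at most one linear measurement of one vector.

*Step 1: A random perturbation.* Let $b_1,\dots,b_N$ be independent centered Gaussian vectors in $\mathbb R^d$ with covariance $(d_0/d)I$. Fix a smooth probability density $\phi$ with compact support in $(0,1)$. Put
$$\phi_k(t)=N\phi(N(t-1)-k+1).$$
These densities have disjoint supports in $(1,2)$.

Fix a smooth radial cutoff $\chi$, with a profile independent of $d$, that equals 1 near zero and vanishes for $|z|\ge1$. Define
$$A(t,z)=\sum_{k=1}^N\phi_k(t)\sin\langle b_k,z\rangle,\qquad P(t,z)=\frac{c_0\,\chi(z)A(t,z)}{\ell\sqrt{Nd_0}}.$$
Gradients of $A$ and $P$ are taken in $z$. Call a path $z:[1,2]\to\mathbb R^d$ *admissible* if it is 1-Lipschitz and $|z|\le2$.

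**Lemma 5.** *For a small absolute constant $c_0>0$, the following holds with probability at least $0.9$. For $j=0,1,2$, every admissible path, and every $t\in[1,2]$,*
$$\Big|\int_1^t\nabla^jP(s,z(s))\,ds\Big|\le\frac14. \tag{21}$$
*Moreover, everywhere,*
$$|\nabla^jP|\le C\sqrt{N/d_0}\;d_0^{\,j/2},\qquad |\partial_tP|\le CN\sqrt{N/d_0}. \tag{22}$$

*Proof:* We use three standard facts [20], [21].

- An $s\times d$ standard Gaussian matrix has norm above $\sqrt s+\sqrt d+\tau$ with probability at most $e^{-\tau^2/2}$.
- (Dudley.) Suppose a separable centered process vanishes at one index and has increments of sub-Gaussian norm at most $\sigma$ times the distance. Then its expected absolute supremum is at most $C\sigma\int_0^\infty\sqrt{\ln\operatorname{cov}(\varepsilon)}\,d\varepsilon$, where $\operatorname{cov}$ is the covering number of the index set.
- (Lévy.) Partial sums $\Sigma_k$ of independent symmetric random elements of a separable normed space satisfy $\mathbb P(\max_{k\le N}\|\Sigma_k\|>\tau)\le2\,\mathbb P(\|\Sigma_N\|>\tau)$.

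Apply the first fact with $\tau^2=10s\ell$ to each set of $s$ indices. A union bound shows that, with probability at least $79/80$,
$$\sum_{k\in\mathcal I}\langle b_k,u\rangle^2\le Cd_0+M^2|\mathcal I|\quad\text{for all sets }\mathcal I\text{ and all }|u|\le1, \tag{23}$$
where $M^2=C\ell\ge1$. In particular, $1+|b_k|^2\le Cd_0\ell$, which gives (22).

Let $[s]$ denote $s$ clipped to $[-M,M]$. For $j\le2$, we have $|s^j-[s]^j|\le(s^2-M^2)_+$. By (23), clipping the factors $\langle b_k,u\rangle$ in the $j$th directional derivative of $A$ changes its time integral by at most $Cd_0$. It therefore suffices to bound the partial sums of
$$\xi_k(z,u)=[\langle b_k,u\rangle]^j\int\phi_k(t)\sin^{(j)}\!\langle b_k,z(t)\rangle\,dt .$$

If $N\le d$, these sums are at most $M^2N=M^2\sqrt{Nd_0}$ in absolute value.

Suppose $N>d$. Each $\xi_k$ is odd in $b_k$, and hence symmetric. Its increments are bounded by
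$$2M|\langle b_k,u-u'\rangle|+M^2\int\phi_k(t)\,|\langle b_k,z(t)-z'(t)\rangle|\,dt.$$
Thus $\sum_k\xi_k$ has sub-Gaussian increments with $\sigma=CM^2\sqrt N$, for the distance $|u-u'|+\sup_t|z(t)-z'(t)|$. It vanishes at $(z,u)=(0,0)$.

The index set has diameter at most 6, and $\ln\operatorname{cov}(\varepsilon)\le Cd/\varepsilon$. Indeed, on a time grid of spacing proportional to $\varepsilon$, there are $(C/\varepsilon)^{2d}$ choices for $u$ and the first value of $z$, and $C^d$ choices for each later value. Dudley's, Lévy's, and Markov's inequalities now bound all partial sums, for all three values of $j$, by $C\ell\sqrt{Nd}$ with probability at least $0.95$.

In either case, a partially integrated $\phi_k$ contributes at most $1+|b_k|^2\le C\ell\sqrt{Nd_0}$. Therefore,
$$\Big|\int_1^t\nabla^jA(s,z(s))\,ds\Big|\le C\ell\sqrt{Nd_0},\qquad j=0,1,2.$$
For $j\le2$, the functions $s\mapsto\nabla^j\chi(z(s))$ are bounded and Lipschitz with absolute constants. The product rule and integration by parts in $s$ give the same bound for $\chi A$. A small $c_0$ gives (21). ∎

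In Steps 2–4, assume that the event of Lemma 5 occurs.

*Step 2: An exact solution of the eikonal equation.* Let $a=c_2/\ell$, where $c_2$ is a small absolute constant. We seek
$$f(x)=\tfrac12|x|^2+\psi(x),\qquad \psi(t,y)=a\omega^2\Psi(t,z),\qquad z=\frac y{\omega t},$$
with $\psi=0$ for $t\le1$, such that
$$\tfrac12|\nabla f(x)|^2=\tfrac12|x|^2+\nu(x),\qquad \nu(t,y)=a\omega^2tP(t,z). \tag{24}$$
Here $\nu=0$ for $t\notin(1,2)$.

Put $q=\nabla_z\Psi$ and $\sigma=\partial_t\Psi-\langle z,q\rangle/t$. Then $\nabla_y\psi=a\omega q/t$ and $\partial_t\psi=a\omega^2\sigma$. Equation (24) becomes
$$\sigma+\frac{a\omega^2}{2t}\sigma^2=Y,\qquad Y(t,z,q)=P-\frac{\langle z,q\rangle}t-\frac{a|q|^2}{2t^3}.$$
With $\Gamma(s)=\sqrt{1+2s}-1-s$, it suffices to solve
$$\partial_t\Psi=P+Q(t,z,\nabla_z\Psi),\qquad \Psi(1,\cdot)=0, \tag{25}$$
where
$$Q=-\frac{a|q|^2}{2t^3}+\frac t{a\omega^2}\,\Gamma\Big(\frac{a\omega^2Y}t\Big).$$

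Consider the region $t\ge1$, $|z|\le2$, $|q|\le1$, and let $D$ denote differentiation in $(z,q)$. By (22), $|D^jY|\le(C/t)\sqrt{N/d_0}\,d_0^{\,j/2}$ for $j\le2$. Since $\omega^2N\le1$,
$$\omega^2|D^iY|\,|D^jY|\le C/t^2\qquad(i+j\le2). \tag{26}$$
In particular, the argument of $\Gamma$ has size at most $Ca\le1/4$. In that range, $|\Gamma'(s)|\le C|s|$ and $|\Gamma''(s)|\le C$. Hence
$$|DQ|+|D^2Q|\le Ca/t^3. \tag{27}$$

The characteristic equations of (25) are
$$\dot z=-\nabla_qQ,\qquad \dot q=\nabla P+\nabla_zQ,\qquad z(1)=z_0,\quad q(1)=0.$$
If $|z_0|\ge1$, the solution is constant. If $|z_0|\le1$, then (27) makes $z$ admissible for as long as the solution stays in the region above. By (21) and (27), it satisfies $|z|\le1+Ca$ and $|q|\le1/4+Ca$. It therefore never leaves the region, and it exists for all $t\ge1$.

Let $X=\partial z/\partial z_0$, $\Xi=\partial q/\partial z_0$, and $B(t)=\int_1^t\nabla^2P(s,z(s))\,ds$. By (21), $|B|\le1/4$. In the linearized equations for $(X,\Xi-BX)$, the term $(\nabla^2P)X$ cancels. All remaining coefficients have norm at most $Ca/t^3$. Gronwall's inequality gives
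$$|X-I|+|\Xi-BX|\le Ca.$$
Thus $z_0\mapsto z(t)$ is a diffeomorphism of $\mathbb R^d$ for every $t\ge1$.

The method of characteristics [22, Sec. 3.2] now gives a smooth global solution of (25), with $\nabla_z\Psi(t,z(t))=q(t)$. It vanishes for $|z|\ge1$ and for $t$ near 1, so $\psi$ is smooth on $\mathbb R^W$. Moreover, $|\nabla_z\Psi|\le1$ and $|\nabla_z^2\Psi|=|\Xi X^{-1}|\le1$.

*Step 3: The loss satisfies (2).* We have $|\nabla_y^2\psi|\le a$. Since $|\sigma|\le2|Y|$, (26) gives $|\nabla\psi|\le Ca\omega$. Also, (22) and $\omega^2N\sqrt{N/d_0}=1$ give $|\nabla\nu|\le Ca$.

Differentiating (24) yields
$$\nabla^2\psi\,\nabla f=\nabla\nu-\nabla\psi .$$
On the support of $\psi$, we have $t\ge1$, $\partial_tf\ge t/2$, and $|\nabla_yf|\le2t$. The $y$-rows of this identity give $|\partial_t\nabla_y\psi|\le Ca$. Its $t$-row then gives $|\partial_t^2\psi|\le Ca$. Consequently,
$$|\nabla^2\psi|\le Ca\le1/3.$$
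Thus $f$ satisfies (2), and $|\nabla f(x_0)|\le3$.

*Step 4: The required outputs reveal a Gaussian sum.* Put $Z=(Nd_0)^{-1/2}\sum_kb_k$, so that
$$\int_1^2\nabla P(t,0)\,dt=\frac{c_0}{\ell}Z.$$
Take the characteristic with $z(2)=0$. For $0\le\tau\le1$, let $B_\tau(t)=\int_1^t\nabla^2P(s,\tau z(s))\,ds$. Integration by parts, (21), and $|\dot z|\le Ca$ give
$$\int_1^2\big[\nabla P(t,z(t))-\nabla P(t,0)\big]dt=-\int_0^1\!\!\int_1^2B_\tau(t)\dot z(t)\,dt\,d\tau=O(a).$$
Here $O(a)$ denotes a vector of norm at most $Ca$. It follows that
$$\nabla_yf(x_0)=\frac{a\omega}2\Big(\frac{c_0}\ell Z+O(a)\Big). \tag{28}$$

For part a), give the target user the loss $f$, and give all other users fixed quadratic losses.

For part b), give half of the users $f$ and the other half $\frac12|x-2x_0|^2$. The minimizer $x^*=(t^*,y^*)$ then satisfies $x^*=x_0-\frac12\nabla\psi(x^*)$. By Step 3, $|\nabla\psi(x^*)-\nabla\psi(x_0)|\le Ca^2\omega$. Hence
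$$y^*=-\frac{a\omega}4\Big(\frac{c_0}\ell Z+O(a)\Big). \tag{29}$$

Choose $c_2$ so that the errors $O(a)$ in (28) and (29) are at most $c_0/(120\ell)$. Then an estimate of $\nabla f(x_0)$ or $x^*$ with error at most $c\omega/\ell^2$ yields an estimate of $Z$ with error at most $1/60$.

*Step 5: The reports do not determine this sum.* By (24), a report at $(t,y)$ depends on the hidden vectors through at most one number $\langle b_k,y\rangle$, where $k$ is determined by $t$. Give this number to the BS. Define the reports by (24) also outside the event of Lemma 5, so that the vectors keep their Gaussian law.

Condition on the scheme's randomness and on its at most $Nd/2$ measurements. By induction on the rounds, the $b_k$ remain independent Gaussian vectors. Their covariances are $(d_0/d)\Pi_k$, where the $\Pi_k$ are orthogonal projections of total rank at least $Nd/2$.

The conditional covariance of $Z$ is therefore $(Nd)^{-1}\sum_k\Pi_k$. It has norm at most $1/d$ and trace at least $1/2$. Hence it has $j\ge d/3$ eigenvalues that are at least $1/(4d)$.

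Among balls of a given radius, a Gaussian distribution gives the largest mass to the one centered at its mean. Also, a chi-square variable with $j$ degrees of freedom is at most $sj$ with probability at most $(es)^{j/2}$, for $0<s<1$. Thus every estimate $\hat Z$ satisfies
$$\mathbb P\big(|\hat Z-Z|\le1/60\big)\le(12e/3600)^{j/2}<0.1.$$

With probability at least $0.8$, the event of Lemma 5 occurs and the scheme's estimate of $\nabla f(x_0)$, or of $x^*$, has error above $c\omega/\ell^2$. Some fixed valid loss therefore causes such an error with probability at least $0.8$. By (3), or by (4) and strong convexity with $\delta=\sqrt\epsilon$, we obtain
$$\delta\ge\frac{c\,\omega}{\ell^2}=\frac{c\,\min\{N^{-1/2},\ d^{1/4}N^{-3/4}\}}{\ln^2N}. \tag{30}$$

If $\delta$ is below an absolute constant, (30) forces $N>3$, and hence $n\ge Nd/3$. Either $N\ge\delta^{-2}$, or $\ln N\le2\ln(1/\delta)$. In both cases, using (30) in the second,
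$$N\ge\frac{c\,\min\{\delta^{-2},\ d^{1/3}\delta^{-4/3}\}}{\ln^4(1/\delta)}.$$
Since $d\ge W/2$, both parts of the theorem follow. ∎
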